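# On Computing One Coefficient of the Multivariate Characteristic Polynomial

Claude

*Autonomous unpublished manuscript*

## Abstract

A Partition-DPP is a determinantal point process on $m$ items, conditioned to pick a prescribed number of items from each of $p$ parts. Its normalizing constant is one coefficient of a multivariate characteristic polynomial. Kathuria and Deshpande obtain it by interpolating all the coefficients, which can take $(1+m/p)^p$ determinants. We ask how much of this work one coefficient requires.

The answer depends on the precision. We give a deterministic algorithm that finds a coefficient to relative error $2^{-b}$ from $2^{O(p)}(1+b/p)^p$ determinants, after polynomial time preprocessing. In particular, there is a deterministic FPTAS for logarithmically many parts. Under the Strong Exponential Time Hypothesis, the exponent of $b$ is optimal up to an additive constant. Under the same hypothesis, the exact value needs time $m^{p-1-o(1)}$, even for kernels of condition number at most $2$.

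The algorithm works for all homogeneous real stable polynomials with nonnegative coefficients. It rests on a capacity estimate whose error is $2^{O(p)}$ regardless of the degree.

## 1 Introduction

Diverse subsets of a data set often have to meet quotas, such as a fixed number of images from each category. A determinantal point process (DPP) with positive semidefinite kernel $K$ rewards diversity by giving a subset $S$ the weight $\det(K_{S,S})$. Kathuria and Deshpande [20] condition a DPP on quotas $k_1,\dots,k_p$ for $p$ disjoint parts, and call the result a Partition-DPP. Its likelihoods, marginals and conditional probabilities all reduce to the partition function, which is the total weight of the subsets that meet the quotas.

They identify this sum with a coefficient of $\det(K-x_1I_1-\dots-x_pI_p)$, where $I_j$ is the coordinate projection onto part $j$. They recover the whole polynomial by interpolation. They attribute their exponential dependence on $p$ to the fact that up to $(1+m/p)^p$ coefficients are found and just one is used.

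Other work on this coefficient falls into three groups.

*Exact computation.* Celis et al. [8] give $m^{O(p)}$ time algorithms in greater generality. They also show that with unbounded $p$ the problem contains the mixed discriminant. This does not determine how the exponent must grow with $p$.

*Randomized approximation.* Alimohammadi et al. [2] give Markov chain algorithms for constant $p$. Recent work on counting common bases of two matroids [9, 22] removes this restriction, and Chen and Liu [9, Corollary C.13] obtain an FPRAS for DPPs under any matroid constraint. These running times are polynomial in the inverse error, and hence exponential in the number of correct bits.

*Deterministic approximation.* The standard tool is the capacity of a stable polynomial, introduced by Gurvits [16] and applied to constrained counting in [3, 25]. Capacity can exceed the coefficient by a factor of roughly $\prod_j\sqrt{k_j}$ [7, 17]. This factor is unbounded even for fixed $p$.

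The purpose of this paper is to determine the cost of the first $b$ bits of one coefficient. We prove three results.

1. Capacity, divided by the square root of one $p$-by-$p$ determinant, is within a factor $2^{O(p)}$ of the coefficient. The factor does not depend on $m$, the quotas or the kernel.
2. The first $b$ bits can be computed deterministically in time $2^{O(p)}(1+b/p)^p$ times a fixed polynomial. So the number of items in the count of [20] can be replaced by the number of bits wanted.
3. Under the Strong Exponential Time Hypothesis (SETH), the exponent of $b$ cannot be lowered by more than an additive constant. Up to a fixed polynomial factor, one *exact* coefficient is as expensive as all of them.

Several ingredients come from earlier work. Gaussian corrections to maximum entropy bounds are due to Barvinok and Hartigan [4], under conditions that make a local central limit theorem available. The closest statement in form to our first result is the volume estimate of Barvinok and Rudelson [5]. Jain et al. [19] use Fourier inversion for deterministic counting under one size constraint. Diakonikolas, Kane and Stewart [12] exploit the sparsity of the Fourier transform, over a lattice adapted to the covariance, for products of linear forms. Our quadrature is a lattice rule of Korobov type [24], pruned as in Fincke–Pohst enumeration [13]. Our barrier uses Behrend's construction [6] in the manner of Abboud et al. [1].

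The main new difficulty is to control *relative* error when no central limit theorem applies, since some combinations of the counts may fluctuate widely while others are almost constant. We do this by carrying a volume term through Gurvits's induction.

## 2 Setup and basic definitions

We write $X\lesssim Y$ if $X\le C^pY$ for an absolute constant $C$, and $X\approx Y$ if this holds in both directions. For $\beta\in\mathbb Z_{\ge0}^p$, let $|\beta|=\sum_j\beta_j$ and $x^\beta=\prod_{j=1}^px_j^{\beta_j}$. To compute $Z\ge 0$ *to $b$ bits* means to return $\hat Z$ with $|\hat Z-Z|\le2^{-b}Z$.

**Definition 2.1 (Partition-DPP [20]).** Let $K\in\mathbb R^{m\times m}$ be positive semidefinite, and let $[m]=\mathcal P_1\uplus\dots\uplus\mathcal P_p$. Put
$$Z_\beta=\sum_{S\,:\,|S\cap\mathcal P_j|=\beta_j\ \text{for all } j}\det(K_{S,S}).$$
The Partition-DPP with quotas $\alpha=(k_1,\dots,k_p)$ gives probability $\det(K_{S,S})/Z_\alpha$ to each $S$ that meets the quotas.

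Up to sign, the numbers $Z_\beta$ are the coefficients of the multivariate characteristic polynomial. We use the equivalent homogeneous form
$$g_K(x_0,\dots,x_p)=\det\Big(x_0I+\sum_{j=1}^px_jI_jK\Big)=\sum_{|\beta|\le m}Z_\beta\,x_0^{m-|\beta|}x^\beta .$$

**Definition 2.2 (Stable form).** A *stable form* is a homogeneous polynomial $g=\sum_{|\beta|\le m}Z_\beta x_0^{m-|\beta|}x^\beta$ with nonnegative coefficients that does not vanish when all its variables have positive imaginary part.

An *instance of size $L$* is a pair $(g,\alpha)$, where $g$ is a stable form with integer coefficients, $m,p\le L$ and $g(1,\dots,1)\le2^L$. We assume that $g$ can be evaluated at points of $\mathbb Q(i)^{p+1}$ in time polynomial in $L$ and the bit length of the point.

The form $g_K$ is stable, because it is the determinant of the positive semidefinite pencil $x_0I+\sum_jx_jK^{1/2}I_jK^{1/2}$ [26]. So a rational kernel gives an instance of polynomial size after clearing denominators.

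**Definition 2.3 (Tilts and capacity).** Call $(g,\alpha)$ *interior* if $Z_\beta>0$ for all $|\beta|\le m$, every $\alpha_j\ge1$, and $|\alpha|<m$. For such a pair and $h\in\mathbb R^p$, define
$$\psi(h)=\ln g(1,e^{h_1},\dots,e^{h_p})-\alpha\cdot h,\qquad \mu_h(\beta)=Z_\beta\,e^{h\cdot(\beta-\alpha)-\psi(h)} .$$
Then $\mu_h$ is a probability distribution with covariance $\Sigma(h)=\nabla^2\psi(h)\succ0$. The function $\psi$ has a unique minimizer $h^*$, and $\mu_{h^*}$ has mean $\alpha$. The *capacity* is $\mathrm{Cap}_\alpha(g)=e^{\psi(h^*)}$.

Appendix C reduces every instance to an interior pair. We use the following known results.

**Theorem 2.4.** *Let $g$ be a stable form of degree $m$.*

1. *([26]) Setting a variable to zero, or taking the coefficient of a power of one variable, gives a stable form or zero. By homogeneity, $g\neq 0$ whenever all variables have positive real part.*
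2. *(Gårding [14]) Suppose that all coefficients are positive. For positive values of the variables other than $x_j$, we have $g=c\prod_{l=1}^m(x_j+r_l)$ with $r_1\ge\dots\ge r_m>0$. Each $r_l$ is a nondecreasing function of those variables, homogeneous of degree one.*
3. *(Helton–Vinnikov [18], in the form of [21]) If $g(\mathbf 1)=1$ and $a,a'\in\mathbb R^{p+1}$, there are real symmetric $m$-by-$m$ matrices $A,A'$ with $g(t_0\mathbf 1+ta+t'a')=\det(t_0I+tA+t'A')$.*

**Theorem 2.5.**

1. *(Darroch [11]) If a sum of independent Bernoulli variables has an integer mean, then the mean is a mode.*
2. *(Šidák [23]) A centered Gaussian vector $G$ satisfies $\Pr(\|G\|_\infty\le1)\ge\prod_j\Pr(|G_j|\le1)$.*

Finally, SETH asserts that for every $\varepsilon>0$ there is a width $w$ such that satisfiability of $w$-CNF formulas in $n$ variables cannot be decided in time $O(2^{(1-\varepsilon)n})$.

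## 3 Main Results

We first estimate a coefficient within a factor $2^{O(p)}$. We then refine the estimate to any precision, and show that the cost of doing so is essentially optimal. Complete proofs are in the Appendix.

### 3.1 A capacity estimate independent of the degree

**Theorem 3.1.**

*(a) Every interior pair satisfies*
$$Z_\alpha\approx\frac{\mathrm{Cap}_\alpha(g)}{\sqrt{\det\big(I+\Sigma(h^*)\big)}}.$$

*(b) For every stable form, and every probability distribution $\nu$ on exponents whose mean $\alpha$ is integral,*
$$\prod_\beta Z_\beta^{\nu(\beta)}\lesssim Z_\alpha .$$

*(c) For every instance, $Z_\alpha$ can be approximated within a factor $2^{O(p)}$ in deterministic time $\mathrm{poly}(L)$.*

Part (b) says that the coefficients of a stable form are log-concave up to a factor that depends only on the number of variables. In the multivariate Newton inequalities of [17], the corresponding loss grows with $\alpha$.

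*Proof (Sketch).* We measure the flatness of $\psi$ near $h$ by an integral $V(h)$ over a cube, and show that $V(h)\approx\det(I+\Sigma(h))^{-1/2}$. We then extract the coefficient one variable at a time. Each extraction loses a factor of about one standard deviation. The roots in that variable change by bounded factors across the cube, so $V$ gains the same factor when the variable is removed. Hence $e^{\psi}V$ loses only a constant per variable. See Appendix B. ∎

### 3.2 Computing $b$ bits of a coefficient

**Theorem 3.2.** *For every instance and every $b\ge1$, Algorithm 1 computes $Z_\alpha$ to $b$ bits in deterministic time*
$$2^{O(p)}\Big(1+\frac bp\Big)^p\,\mathrm{poly}(L,b),$$
*where the degree of the polynomial is an absolute constant. Step 1 takes time $\mathrm{poly}(L,b)$. After it, $g$ is evaluated at $2^{O(p)}(1+b/p)^p$ points.*

---

**Algorithm 1: One coefficient of a stable form**

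**Input:** An instance $(g,\alpha)$ and a precision $b$.
**Output:** $Z_\alpha$ to $b$ bits.

1. Reduce to an interior pair. Find $h$ with $\|h-h^*\|_\infty\le1/m$ such that $x=e^h$ is rational. Compute $\Sigma=\Sigma(h)$.
2. Let $s=\lceil C_0(1+b/p)\rceil$ for a large absolute constant $C_0$, and let $Q=s^2I+s\Sigma$. Factor $Q=W^TDW$, where $W$ is unit lower triangular and $D=\mathrm{diag}(D_1,\dots,D_p)$. Put $n_j=\lceil\sqrt{D_j}\,\rceil$ and $\Lambda_0=n_1\mathbb Z\times\dots\times n_p\mathbb Z$.
3. List $\mathcal K_1$, where
$$\mathcal K_\lambda=\{v\in\Lambda_0:\ (v-sw)^TQ^{-1}(v-sw)\le144\lambda p\ \text{ for some }w\in\mathbb Z^p\text{ with }\|w\|_1\le\lambda p\}.$$
4. Let $q$ be the least prime above $13p|\mathcal K_1|$. Find $a\in\{0,\dots,q-1\}$ such that $\sum_ja^{j-1}v_j/n_j\not\equiv0\pmod q$ for all nonzero $v\in\mathcal K_1$.
5. The *nodes* are the points $z$ given by
$$z_j=\exp\Big(\frac{2\pi i}{n_j}\Big(l_j+\frac{r\,a^{j-1}}q\Big)\Big),\qquad0\le l_j<n_j,\quad0\le r<q.$$
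List the nodes with $(z-\mathbf 1)^*Q(z-\mathbf 1)\le5ps^2$ by depth-first search.
6. **Return** the real part of
$$\frac1{q\,n_1\cdots n_p}\sum_{z\text{ listed}}\frac{g(1,x_1z_1,\dots,x_pz_p)}{x^\alpha z^\alpha}.$$

---

*Proof (Sketch).* The average over all nodes adds up the tilted coefficients on a lattice through $\alpha$. Steps 3 and 4 ensure that every other point of this lattice has negligible weight. The number of nodes grows with the fluctuations of the counts, but the region of the torus where $g$ is not negligible shrinks at the same rate. Theorem 3.1 turns both errors into relative errors. See Appendix C. ∎

**Corollary 3.3.** *For rational input, each of the following can be computed to $b$ bits within the time bound of Theorem 3.2:*

1. *the partition function of a Partition-DPP with $p$ parts, and the probability that its sample contains one given set and avoids another;*
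2. *the mixed discriminant of positive semidefinite matrices of which at most $p$ are distinct;*
3. *the permanent of a nonnegative matrix with at most $p$ distinct columns;*
4. *the number of $0/1$ matrices with $p$ rows and prescribed row and column sums.*

*Each has a deterministic FPTAS when $p$ is at most logarithmic in the input size.*

*Proof.* In item 1, excluding items deletes rows and columns. Including a set $T$ contributes the factor $\det(K_{T,T})$ and, if this is nonzero, replaces $K$ by a Schur complement. So the probability is a known multiple of a ratio of two partition functions.

Up to known factors, items 2–4 are coefficients of $\det(\sum_jx_jA_j)$, of $\prod_i\sum_ja_{ij}x_j$, and of a product of elementary symmetric polynomials. These are stable or zero [26]. The last claim follows from $(1+b/p)^p\le e^b$. ∎

The bound is also polynomial when $b$ is polylogarithmic in $L$ and $p=O(\log L/\log\log L)$. Neither interpolation nor an FPRAS guarantees polynomial time throughout this range.

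### 3.3 A complexity theoretic barrier

**Theorem 3.4.** *Assume SETH, and fix $p\ge4$ and $\varepsilon>0$. No algorithm computes the partition function of a Partition-DPP with $p$ parts exactly in time $O(m^{p-1-\varepsilon})$. This holds even for integer kernels with entries bounded by $6p$ and condition number at most $2$.*

*Consequently, if $b$ bits can always be computed in time $f(p)\,b^{\sigma(p)}L^{O(1)}$ for some function $f$, then $\sigma(p)\ge p-O(1)$.*

There are only $O(m^{p-1})$ quota vectors with a given total. So the lower bound for one of them essentially equals their number.

*Proof (Sketch).* We encode a formula as a layered graph. Its shortest end-to-end paths can meet the quotas exactly when the formula is satisfiable. We join the two ends by an edge of weight $+1$ or $-1$. The difference of the two resulting partition functions counts those paths. See Appendix A. ∎

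The factor $2^{O(p)}$ is also needed. The number of perfect matchings of a bipartite graph with $p$ vertices on each side is a partition function. The items are the edges, the parts are given by their left endpoints, and each item's feature vector is the indicator of its right endpoint. For graphs with $O(p)$ edges, $O(p)$ bits determine the answer. Under the counting Exponential Time Hypothesis, this cannot be computed in time $2^{o(p)}$ [10].

## 4 Examples

We have not implemented Algorithm 1, and we have not optimized its constants. Instead, we evaluate the estimate of Theorem 3.1 by hand on two kernels, to show why the full covariance matrix is needed. Both have two parts of size $2n$ and quotas $(n,n)$.

**Orthogonal items.** For $K=I$, we have $Z_\alpha=\binom{2n}n^2$, capacity $16^n$, and $\Sigma=\frac n2I$. Thus $Z_\alpha/\mathrm{Cap}_\alpha\sim1/(\pi n)$. The correction factor in Theorem 3.1 is $1/(1+n/2)$.

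**Items with two labels.** Take $2n$ orthonormal vectors and place a copy of each in both parts, following the treatment of multi-label images in [20]. Now $Z_\alpha=\binom{2n}n$. The capacity is $4^n$, approached as $h_1=h_2\to\infty$, and
$$\Sigma\to\frac n2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.$$
Thus $Z_\alpha/\mathrm{Cap}_\alpha\sim1/\sqrt{\pi n}$. The correction factor tends to $1/\sqrt{1+n}$.

The two examples have the same part sizes, quotas and individual variances. Yet their ratios $Z_\alpha/\mathrm{Cap}_\alpha$ differ by an unbounded factor, so no correction based only on those data can work.

## Conclusions and Future Work

One exact coefficient of the multivariate characteristic polynomial is, under SETH, essentially as expensive as the whole polynomial. Its first $b$ bits cost $2^{O(p)}(1+b/p)^p$ determinants after preprocessing, however large the ground set is. It would be useful to reduce the constant in the exponential to a practical size, and to find the sharp constants in Theorem 3.1. Our lower bounds leave open whether there is a deterministic FPTAS for arbitrarily many parts, which would include one for the permanent.

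# APPENDIX

## A. The barrier for exact computation

*Proof (of Theorem 3.4).* We may assume $\varepsilon\le1$. Fix a large integer $d$, depending only on $p$ and $\varepsilon$. Take a $w$-CNF formula with $n$ variables and $T=n^{O(w)}$ clauses, and pad $n$ to a multiple of $(p-1)d$. Split the variables into $p-1$ equal groups. Identify the assignments of each group with $\{0,\dots,R-1\}^d$, where $R=2^{n/((p-1)d)}$.

**Codes.** Put $U=dR^2(TR)^d$ and
$$\mathrm{code}(y)=1+\sum_{i=1}^dy_i(TR)^{i-1}+\|y\|_2^2\,(TR)^d\ \in[1,U-1].$$
We claim that
$$\sum_{c=1}^T\mathrm{code}(y^{(c)})=T\,\mathrm{code}(y)\quad\Longleftrightarrow\quad y^{(1)}=\dots=y^{(T)}=y. \tag{1}$$
Subtract $T$ from both sides. There are no carries in the first $d$ digits in base $TR$. So the equation says that the vectors $y^{(c)}$ have mean $y$ and mean squared norm $\|y\|_2^2$. Their variance is then zero, which proves (1).

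**Switches.** For $j<p$ and $\mathcal A\subseteq[1,\ell-1]$, a *$(j,\mathcal A,\ell)$-switch* consists of:

- a path $u_1\cdots u_{\ell-1}$ of vertices in part $j$;
- a path $u'_2\cdots u'_\ell$ of vertices in part $p$;
- the edges $u_au'_{a+1}$ for $a\in\mathcal A$.

Subscripts denote layers. Call a path *forward* if it advances one layer at every step. Forward paths from $u_1$ to $u'_\ell$ correspond to the elements $a\in\mathcal A$, and the path for $a$ uses exactly $a$ vertices of part $j$.

**The graph.** For each clause, build $p-1$ parallel branches between two junction vertices. Branch $i$ is a series of $(j,\mathcal A_j,U)$-switches for $j=1,\dots,p-1$, joined by single edges. Here $\mathcal A_i$ contains the codes of those assignments of group $i$ that satisfy the clause. For $j\ne i$, the set $\mathcal A_j$ contains all codes. Junction vertices belong to part $p$.

Put the clause gadgets in series. Then, for each $j<p$, append a $(j,\mathcal A,TU)$-switch, where $\mathcal A$ is the set of all numbers $T(U-\mathrm{code}(y))$.

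The result is a layered graph with end vertices $\mathsf s$ and $\mathsf t$. Let $k$ be its number of layers. Its number of vertices is
$$m=O(TU)=2^{(1+2/d)n/(p-1)}\,n^{O(wd)}.$$
Set $k_j=TU$ for $j<p$, and $k_p=k-(p-1)TU$.

For each group $j$, a forward $\mathsf s$–$\mathsf t$ path chooses an assignment $y^{(c)}$ at each clause $c$ and an assignment $y$ at the end. It uses
$$\sum_c\mathrm{code}(y^{(c)})+T\big(U-\mathrm{code}(y)\big)$$
vertices of part $j$. By (1), it meets the quotas exactly when these choices agree within every group. So the number $F$ of forward $\mathsf s$–$\mathsf t$ paths that meet the quotas is positive if and only if the formula is satisfiable.

**The kernels.** Let $A$ be the adjacency matrix, and put
$$K^\pm=6pI+A\pm(e_{\mathsf s}e_{\mathsf t}^T+e_{\mathsf t}e_{\mathsf s}^T).$$
The off-diagonal entries in each row have absolute sum at most $2p$. Hence all eigenvalues lie in $[4p,8p]$.

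Expand $\det(K^\pm_{S,S})$ over permutations, for $|S|=k$. A term depends on the sign only if it uses exactly one of the entries $(\mathsf s,\mathsf t)$ and $(\mathsf t,\mathsf s)$. The cycle containing that entry then consists of an $\mathsf s$–$\mathsf t$ path and the extra edge. Such a path has at least $k$ vertices, so it is forward and covers $S$. Each such cycle has two orientations. Summing over the sets that meet the quotas gives
$$Z^+_\alpha-Z^-_\alpha=4(-1)^{k-1}F.$$

Writing down the kernels takes time $m^2n^{O(1)}$, and $2\le p-1-\varepsilon$. So an $O(m^{p-1-\varepsilon})$ algorithm would decide satisfiability in time
$$2^{(1+2/d)(1-\varepsilon/(p-1))\,n}\,\mathrm{poly}(n).$$
For large $d$, the constant in the exponent is below $1$ and does not depend on $w$. This contradicts SETH.

By Hadamard's inequality, $Z_\alpha^\pm$ are integers of size at most $(12p)^m$. So $b=O(m)$ bits determine them. These instances have size $L=m^{O(1)}$ with an absolute exponent, and the second claim follows. ∎

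## B. The capacity estimate

All pairs in this section are interior unless stated otherwise. Define
$$\Delta_h(u)=\psi(h+u)+\psi(h-u)-2\psi(h)\ \ge0,$$
$$V(h)=\int_{[-1,1]^p}e^{-\Delta_h(u)}\,du,\qquad \delta(h)=\det(I+\Sigma(h))^{-1/2}.$$

**Lemma B.1.** *Let $N\sim\mu_h$ and $\Sigma=\Sigma(h)$.*

*(a) If $|z_j|=1$ for all $j$, then $|\mathbb E z^N|\le\exp\big(-\tfrac12(z-\mathbf 1)^*\Sigma(z-\mathbf 1)\big)$.*

*(b) If $\|u\|_\infty\le1$, then $\tfrac14u^T\Sigma u\le\Delta_h(u)\le2u^T\Sigma u$.*

*Proof.* Put $N_0=m-|N|$ and $\bar N=(N_0,N)$. The polynomial $f(y)=\mathbb E\prod_{j=0}^py_j^{N_j}$ is a stable form with $f(\mathbf 1)=1$. For real vectors $a,a'$, take $A,A'$ from Theorem 2.4(3). Comparing second derivatives of the logarithms at $(t_0,t,t')=(1,0,0)$ gives
$$\operatorname{tr}(AA')=\sum_{j=0}^pa_ja_j'\,\mathbb EN_j-\operatorname{Cov}(a\cdot\bar N,a'\cdot\bar N). \tag{2}$$
The same comparison gives the analogous identities for $\operatorname{tr}A^2$ and $\operatorname{tr}A'^2$. We also use $\det M\le e^{\operatorname{tr}M-m}$, which holds whenever $M$ has nonnegative eigenvalues.

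(a) Take $a+ia'=(1,z)$. Since $a_j^2+a_j'^2=1$ for all $j$,
$$|\mathbb Ez^N|^2=|\det(A+iA')|^2\le e^{\operatorname{tr}A^2+\operatorname{tr}A'^2-m}=e^{-\operatorname{Var}(a\cdot\bar N)-\operatorname{Var}(a'\cdot\bar N)}.$$
Now use $(a+ia')\cdot\bar N=m+\sum_{j\ge1}(z_j-1)N_j$.

(b) Put $u_0=0$, $a_j=e^{u_j}$ and $a_j'=e^{-u_j}$. We have $\det(t_0I+A)=f(t_0\mathbf 1+a)>0$ for all $t_0\ge0$. So $A$ is positive definite, and so is $A'$. Hence $AA'$ has positive eigenvalues, and (2) gives
$$\Delta_h(u)=\ln\det(AA')\le-\operatorname{Cov}(a\cdot\bar N,a'\cdot\bar N).$$

For $i\neq j$, let $c_{ij}=-\operatorname{Cov}(N_i,N_j)$. By Theorem 2.4(2), $\mathbb EN_i=\sum_lx_i/(x_i+r_l)$ is nonincreasing in $x_j$, so $c_{ij}\ge0$. Since $\sum_jN_j$ is constant, the covariance of $\bar N$ is the Laplacian with weights $c_{ij}$. Therefore
$$\Delta_h(u)\le\sum_{i<j}c_{ij}\big(2\cosh(u_i-u_j)-2\big)\le2\sum_{i<j}c_{ij}(u_i-u_j)^2=2u^T\Sigma u,$$
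where we used $|u_i-u_j|\le2$.

For the lower bound, let $\Phi(\zeta)=\log\mathbb Ee^{\zeta\,u\cdot(N-\mathbb EN)}$, with $\Phi(0)=0$. It is analytic for $|\zeta|<\pi/2$ by Theorem 2.4(1). On the real axis it is convex and nonnegative. So for $|\zeta|\le1$,
$$\operatorname{Re}\Phi(\zeta)\le\Phi(\operatorname{Re}\zeta)\le\Phi(1)+\Phi(-1)=\Delta_h(u).$$
Carathéodory's inequality now bounds every Taylor coefficient of $\Phi$ by $2\Delta_h(u)$ in absolute value. The coefficient of $\zeta^2$ is $u^T\Sigma u/2$. ∎

We next record how a quadratic form separates one coordinate at a time. If $Q=W^TDW$ is positive definite, with $W$ unit lower triangular, then
$$(z-\mathbf 1)^*Q(z-\mathbf 1)=\sum_jD_j|z_j-\zeta_j|^2,\qquad v^TQ^{-1}v=\sum_j\frac{(v_j-\xi_j)^2}{D_j}. \tag{3}$$
Here $\zeta_j$ depends only on $z_1,\dots,z_{j-1}$, and $\xi_j$ is linear in $v_{j+1},\dots,v_p$.

Also, let $e^{i\theta_0}$ be a point of the unit circle nearest to $\zeta\in\mathbb C$. For $|\theta|\le\pi$, the triangle inequality gives
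$$|e^{i(\theta_0+\theta)}-\zeta|\ge\tfrac12|e^{i\theta}-1|\ge|\theta|/\pi. \tag{4}$$

**Lemma B.2.** *For all $h,u\in\mathbb R^p$:*

*(a) $\max_\beta\mu_h(\beta)\lesssim\delta(h)$.*

*(b) $V(h)\approx\delta(h)$.*

*(c) $V(h+u)\le2^pe^{\Delta_h(u)}V(h)$.*

*Proof.* Write $Q=I+\Sigma(h)$.

(a) Use Fourier inversion, Lemma B.1(a), and $\|z-\mathbf 1\|_2^2\le4p$. These bound $\mu_h(\beta)$ by $e^{2p}$ times the average of $\exp(-\frac12(z-\mathbf 1)^*Q(z-\mathbf 1))$ over the torus. Integrate in the order $z_p,\dots,z_1$. By (3) and (4), the variable $z_j$ contributes a factor at most $\sqrt{\pi/(2D_j)}$. Finally, $\prod_jD_j=\det Q$.

(b) By Lemma B.1(b),
$$V(h)\le e^{p/4}\int_{\mathbb R^p}e^{-u^TQu/4}\,du\lesssim\delta(h).$$
In the other direction,
$$V(h)\ge\int_{[-1,1]^p}e^{-2u^TQu}\,du=(\pi/2)^{p/2}\,\delta(h)\Pr(\|G\|_\infty\le1),$$
where $G$ is a centered Gaussian with covariance $Q^{-1}/4\preceq I/4$. By Theorem 2.5(2) and Chebyshev's inequality, the probability is at least $(3/4)^p$.

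(c) The point $h\pm v/2$ is the midpoint of $h+u\pm v$ and $h-u$. Convexity of $\psi$ gives
$$\Delta_h(v/2)\le\tfrac12\Delta_{h+u}(v)+\Delta_h(u).$$
Hence $e^{-\Delta_{h+u}(v)}\le e^{\Delta_h(u)}e^{-\Delta_h(v/2)}$. Integrate over $v\in[-1,1]^p$. ∎

The next lemma is the main step.

**Lemma B.3.** *There is a point $h^\circ$ with $e^{\psi(h^\circ)}V(h^\circ)\lesssim Z_\alpha$.*

*Proof.* We use induction on $p$. For $p=0$, we have $e^\psi=Z_\alpha$ and $V=1$.

Let $\tilde g$ be the coefficient of $x_p^{\alpha_p}$ in $g$. Together with $(\alpha_1,\dots,\alpha_{p-1})$, it forms an interior pair with the same target coefficient. Denote its functions by $\tilde\psi$, $\tilde\Delta$ and $\tilde V$. For $h\in\mathbb R^{p-1}$, let $t(h)$ minimize $\psi(h,\cdot)$, and let $M(h)$ be the minimum value. It suffices to show, for every $h$, that
$$e^{M(h)}\,V(h,t(h))\le C\,e^{\tilde\psi(h)}\,\tilde V(h). \tag{5}$$
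In this proof, $c,C,C'$ denote positive absolute constants.

*Movement of the roots.* Write $g(1,e^h,e^t)$ as a constant times $\prod_l(e^t+e^{\rho_l(h)})$, with the $\rho_l$ in decreasing order. Monotonicity and homogeneity in Theorem 2.4(2) give
$$|\rho_l(h+u)-\rho_l(h)|\le\|u\|_\infty .$$
Under $\mu_{(h,t)}$, the count $N_p$ is a sum of independent Bernoulli variables with means $\kappa(t-\rho_l(h))$, where $\kappa(y)=1/(1+e^{-y})$. Its mean is $\alpha_p$ exactly when $t=t(h)$. Since $\kappa$ is increasing,
$$|t(h+u)-t(h)|\le\|u\|_\infty. \tag{6}$$

The variance of $N_p$ is $\partial_t^2\psi=\sum_l\kappa'(t-\rho_l)$, and $|(\ln\kappa')'|\le1$. Fix $h$, and put $\sigma^2=\partial_t^2\psi(h,t(h))$ and $\omega=(1+\sigma^2)^{-1/2}$. Then
$$\partial_t^2\psi(h+u,t)\ge e^{-2}\sigma^2\qquad\text{whenever }\|u\|_\infty\le1\text{ and }|t-t(h)|\le1. \tag{7}$$

*Extraction of one variable.* For every $h'$,
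$$e^{\tilde\psi(h')}=e^{M(h')}\Pr\nolimits_{\mu_{(h',t(h'))}}(N_p=\alpha_p).$$
This probability is within absolute constants of $(1+\operatorname{Var}N_p)^{-1/2}$. The lower bound follows from Theorem 2.5(1) and Chebyshev's inequality. The upper bound is Lemma B.2(a) in one variable. Together with (6) and (7), this gives
$$e^{\tilde\psi(h)}\ge c\,\omega\, e^{M(h)},\qquad e^{\tilde\psi(h\pm u)}\le C\omega\, e^{M(h\pm u)}\quad\text{for }\|u\|_\infty\le1. \tag{8}$$

*Change in the volume.* On $[-1,1]$, the function $\tau\mapsto\psi(h+u,t(h)+\tau)$ is at least $M(h+u)$. By (7), it is $e^{-2}\sigma^2$-strongly convex there. So
$$\int_{-1}^1e^{-\psi(h+u,\,t(h)+\tau)}\,d\tau\le e^{-M(h+u)}\min\Big\{2,\frac{e\sqrt{2\pi}}\sigma\Big\}\le C\omega\, e^{-M(h+u)}.$$
Also, $\psi(h-u,t(h)-\tau)\ge M(h-u)$. Using (8), we obtain
$$\int_{-1}^1e^{-\Delta_{(h,t(h))}(u,\tau)}\,d\tau\le C\omega\,e^{2M(h)-M(h+u)-M(h-u)}\le C'\omega\,e^{-\tilde\Delta_h(u)}.$$
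Integrating over $u$ gives $V(h,t(h))\le C'\omega\tilde V(h)$. Multiply by $e^{M(h)}$ and apply the first inequality of (8). This proves (5). ∎

*Proof (of Theorem 3.1(a) and (b)).* By Lemmas B.2 and B.3, every $\beta$ satisfies
$$Z_\beta\,e^{h^\circ\cdot(\beta-\alpha)}=e^{\psi(h^\circ)}\mu_{h^\circ}(\beta)\lesssim e^{\psi(h^\circ)}V(h^\circ)\lesssim Z_\alpha.$$
Taking the geometric mean under $\nu$ proves (b) for interior pairs.

For a general pair, suppose that a variable has exponent zero in the target monomial. Then it has exponent zero throughout the support of $\nu$, and we can set it to zero. After removing such variables, apply the interior case to
$$g_\eta(x)=g\big(x+\eta(x_0+\dots+x_p)\mathbf 1\big), \tag{9}$$
which is stable and has positive coefficients, and let $\eta\downarrow0$. The cases where the remaining form is zero or has one variable are trivial.

For (a), the upper bound is Lemma B.2(a), since $Z_\alpha=\mathrm{Cap}_\alpha(g)\,\mu_{h^*}(\alpha)$. For the lower bound, take $\nu=\mu_{h^*}$ in (b). This gives $\mathrm{Cap}_\alpha(g)\,e^{-H}\lesssim Z_\alpha$, where $H$ is the entropy of $\mu_{h^*}$.

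Add an independent uniform point of $[0,1]^p$ to a sample from $\mu_{h^*}$. The sum has differential entropy $H$ and covariance $\Sigma(h^*)+I/12$. Gaussians maximize entropy for a given covariance, so
$$e^H\le\det\big(2\pi e\,(\Sigma(h^*)+I/12)\big)^{1/2}\lesssim1/\delta(h^*).\qquad∎$$

We also need a tail bound relative to the target coefficient.

**Lemma B.4.** *For $v\in\mathbb Z^p$ and $\|u\|_\infty\le1$,*
$$\mu_{h^*}(\alpha+v)\lesssim\mu_{h^*}(\alpha)\,\exp\big(-u\cdot v+4u^T\Sigma(h^*)u\big).$$

*Proof.* By definition,
$$\mu_{h^*}(\alpha+v)=e^{-u\cdot v+\psi(h^*+u)-\psi(h^*)}\mu_{h^*+u}(\alpha+v).$$
Minimality of $h^*$ gives $\psi(h^*+u)-\psi(h^*)\le\Delta_{h^*}(u)$. By Lemma B.2 and Theorem 3.1(a),
$$\mu_{h^*+u}(\alpha+v)\lesssim V(h^*+u)\lesssim e^{\Delta_{h^*}(u)}\delta(h^*)\lesssim e^{\Delta_{h^*}(u)}\mu_{h^*}(\alpha).$$
Now apply Lemma B.1(b). ∎

## C. Analysis of Algorithm 1

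In this section, "poly" means a fixed polynomial in $L$ and $b$.

### Preprocessing

Set to zero every variable whose exponent in the target monomial is zero, including $x_0$ if necessary, and relabel the rest. If the form vanishes or only one variable remains, evaluating it at $\mathbf 1$ gives the answer. Removing variables does not increase the claimed bounds.

Otherwise, replace $g$ by $g_\eta$ from (9). Every coefficient of $g_\eta$ is at least $\eta^m$. It exceeds the corresponding coefficient of $g$ by an amount between $0$ and $\big((1+(p+1)\eta)^m-1\big)2^L$. Choose $\eta=2^{-\mathrm{poly}}$ so that this is at most $2^{-b-3}$.

The original coefficient is an integer. It therefore suffices to compute the new one to $b+3$ bits, and to replace an answer below $1/2$ by zero. From now on, $(g,\alpha)$ is interior and its coefficients lie in $[2^{-\mathrm{poly}},2^{\mathrm{poly}}]$.

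The terms with exponents $\alpha\pm e_j$ show that $\psi(h)\ge\|h\|_\infty-\mathrm{poly}$. Hence $\|h^*\|_\infty\le\mathrm{poly}$. On a cube of polynomial radius, every atom of $\mu_h$ has mass at least $2^{-\mathrm{poly}}$. So $\psi$ is $2^{-\mathrm{poly}}$-strongly convex there. The ellipsoid method [15], followed by rounding, therefore finds the point $h$ of Step 1 in polynomial time.

The rational matrix $\Sigma=\Sigma(h)$ is determined by $g$ and its first two derivatives at $(1,x)$. We obtain these by univariate interpolation along $O(p^2)$ lines.

Write $\mu=\mu_h$ and $\delta=\delta(h)$. Since $|(h-h^*)\cdot\beta|\le1$ for every exponent $\beta$, the ratio $\mu/\mu_{h^*}$ lies in $[e^{-2},e^2]$. A variance is a minimum of second moments, so $e^{-2}\Sigma(h^*)\preceq\Sigma\preceq e^2\Sigma(h^*)$. Theorem 3.1(a) and Lemma B.4 now give
$$\mu(\alpha)\approx\delta,\qquad\mu(\alpha+v)\lesssim\mu(\alpha)\,e^{-J(v)}, \tag{10}$$
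where
$$J(v)=\max_{\|u\|_\infty\le1}\big(u\cdot v-30\,u^T\Sigma u\big).$$

*Proof (of Theorem 3.1(c)).* By (10), the number $e^{\psi(h)}\delta$ approximates the perturbed coefficient within $2^{O(p)}$. Run the preprocessing with $b$ a sufficiently large multiple of $p$. The estimate then distinguishes an original coefficient equal to zero from one that is at least $1$. In the latter case it is the required approximation. ∎

### Proof of Theorem 3.2

Write $\|v\|_*^2=v^TQ^{-1}v$. Since $Q\succeq s^2I$, we have $D_j\ge1$, and so $\sqrt{D_j}\le n_j\le2\sqrt{D_j}$. We use the elementary bound
$$\sum_{l\in\mathbb Z}e^{-(l-c)^2/y^2}\le1+y\sqrt\pi\le3y\qquad(c\in\mathbb R,\ y\ge1). \tag{11}$$

**The sets $\mathcal K_\lambda$ are small.** Fix a center $v_0\in\mathbb R^p$. Sum one coordinate at a time, using (3) and (11), to get
$$\sum_{v\in\Lambda_0}e^{-\|v-v_0\|_*^2}\le3^p.$$
So at most $e^{144\lambda p}3^p$ lattice points satisfy $\|v-v_0\|_*^2\le144\lambda p$. Similarly, $\sum_{l\in\mathbb Z} e^{-|l|}\le 3$ shows that at most $e^{\lambda p}3^p$ integer vectors have $\|w\|_1\le\lambda p$. Thus
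$$|\mathcal K_\lambda|\le e^{148\lambda p}\qquad(\lambda\ge1). \tag{12}$$

To list $\mathcal K_1$, take each center $sw$ and choose $v_p,v_{p-1},\dots,v_1$ in turn. Abandon a branch when its partial sum in (3) exceeds $144p$. The same count applies at every depth, and the admissible values of the next coordinate lie in an explicit interval. So Step 3 takes time $2^{O(p)}\mathrm{poly}$.

**They contain every lattice point of substantial weight.** We claim that
$$v\in\Lambda_0\ \text{ and }\ J(v)\le\lambda sp\quad\Longrightarrow\quad v\in\mathcal K_\lambda. \tag{13}$$
Let $u$ attain the maximum in $J(v)$, and put $v'=v-60\Sigma u$. Optimality on the cube gives $u\cdot v'=\|v'\|_1$. Therefore
$$J(v)=\|v'\|_1+30\,u^T\Sigma u.$$
Since $Q\succeq s\Sigma$, we get $\|60\Sigma u\|_*^2\le3600\,u^T\Sigma u/s\le120\lambda p$.

Round each coordinate of $v'/s$ toward zero, and call the result $w$. Then $\|w\|_1\le\lambda p$ and $\|v'-sw\|_*^2\le p$. So
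$$\|v-sw\|_*\le\sqrt{120\lambda p}+\sqrt p\le12\sqrt{\lambda p},$$
which proves (13).

**Step 4 succeeds.** Every nonzero $v\in\Lambda_0$ has $\|v\|_*\ge1$, by (3) applied to its last nonzero coordinate. Every $v\in\mathcal K_1$ has $\|v\|_*\le p+12\sqrt p<q$. So no nonzero $v\in\mathcal K_1$ belongs to $q\Lambda_0$.

For each such $v$, the polynomial $\sum_ja^{j-1}v_j/n_j$ in $a$ is therefore nonzero modulo $q$. It has fewer than $p$ roots. Since $q>p|\mathcal K_1|$, some $a$ avoids all these roots. By Bertrand's postulate $q=2^{O(p)}$, so exhaustive search finds $q$ and $a$ in time $2^{O(p)}\mathrm{poly}$.

**Error of the full average.** Let $\varphi(z)=\sum_\beta\mu(\beta)z^\beta$. Step 6 returns $e^{\psi(h)}$ times the real part of a truncated average of $\varphi(z)z^{-\alpha}$. Since $Z_\alpha=e^{\psi(h)}\mu(\alpha)$, we compare this average with $\mu(\alpha)$.

Average $z^v$ first over the indices $l_j$ and then over $r$. The result is $1$ if $v$ lies in
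$$\Lambda=\Big\{v\in\Lambda_0:\ \sum_ja^{j-1}v_j/n_j\equiv0\pmod q\Big\},$$
and $0$ otherwise. So the average of $\varphi(z)z^{-\alpha}$ over all nodes is $\sum_{v\in\Lambda}\mu(\alpha+v)$.

By Step 4 and (13), every nonzero $v\in\Lambda$ has $J(v)>sp$. Group these points according to the integer $\lambda\geq 1$ with $\lambda sp<J(v)\le(\lambda+1)sp$. For $s\ge297$, equations (10), (12) and (13) give
$$\sum_{v\in\Lambda\setminus\{0\}}\mu(\alpha+v)\lesssim\mu(\alpha)\sum_{\lambda\ge1}e^{148(\lambda+1)p-\lambda sp}\lesssim\mu(\alpha)\,e^{-sp}. \tag{14}$$

**Few nodes are listed.** Put $\chi(z)=(z-\mathbf 1)^*Q(z-\mathbf 1)/s^2$. Fix $r$ and $z_1,\dots,z_{j-1}$. The possible values of $z_j$ are spaced by the angle $2\pi/n_j$. By (4) and $n_j\le2\sqrt{D_j}$, the corresponding costs $D_j|z_j-\zeta_j|^2/s^2$ are at least $(l-c)^2/s^2$, for distinct integers $l$ and a fixed real $c$. So (3) and (11) give, for each $r$,
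$$\sum_{l_1,\dots,l_p}e^{-\chi(z)}\le(3s)^p. \tag{15}$$
Hence at most
$$q\,e^{5p}(3s)^p=2^{O(p)}(1+b/p)^p$$
nodes have $\chi(z)\le5p$.

To list them, choose $z_1,\dots,z_p$ in turn, and prune when the partial cost exceeds $5p$. The same count bounds the surviving prefixes at every depth. Each prefix has polynomially many children, since $D_j\le Q_{jj}\le s^2+sm^2$.

**Error from the omitted nodes.** Suppose $\chi(z)>5p$. Since $\|z-\mathbf 1\|_2^2\le4p$,
$$(z-\mathbf 1)^*\Sigma(z-\mathbf 1)\ge s\big(\chi(z)-4p\big)\ge s\chi(z)/5.$$
By Lemma B.1(a), and because $s\ge10$,
$$|\varphi(z)|\le e^{-s\chi(z)/10}\le e^{5p-sp/2}\,e^{-\chi(z)}.$$
Also, $\prod_jn_j\ge\sqrt{\det Q}\ge1/\delta$. By (15) and (10), the omitted nodes contribute at most
$$\delta\,(3s)^pe^{5p-sp/2}\lesssim\mu(\alpha)\,\big(se^{-s/2}\big)^p \tag{16}$$
to the average, in absolute value.

Together, (14) and (16) bound the relative error by $(Cse^{-s/2})^p$ for an absolute constant $C$. This is at most $2^{-b-4}$ when $C_0$ is large enough.

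**Finite precision.** Steps 2–4 use exact rational arithmetic. In Step 5, compute the partial costs to additive error below $1$, and prune at $5p+1$. This keeps every node with $\chi\le5p$, and only nodes with $\chi\le5p+2$. The bound on the number of nodes grows by a factor $e^2$, and (16) still holds.

Finally, $\mu(\alpha)\ge2^{-\mathrm{poly}}$, and $\varphi$ has degree at most $m$ with nonnegative coefficients that sum to $1$. So rounding the nodes and the summands to polynomially many bits changes the answer by a relative amount below $2^{-b-4}$. We obtain the perturbed coefficient to $b+3$ bits, as required. ∎
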